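# A SHORT CONVERGENCE PROOF FOR COMPRESSED FEDERATED NATURAL POLICY GRADIENT, WITH A NECESSARY CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits FedNPG-ED, a federated natural policy gradient method in which each agent keeps a few eigenpairs of its curvature matrix and replaces the other eigenvalues by a scalar $p$. For the linear quadratic regulator (LQR), Theorem 1 of Anonymous (2026) asserts a linear rate that depends on $p$ and the step size $\eta$ only through $\eta/p$. **We cannot prove that theorem as stated, because it is false unless read vacuously.** A two-state example violates its inequality for every admissible step size. We prove the same inequality, with the same constants and step-size range, under one additional matrix condition. The proof uses two short lemmas and one completed square. When the state covariance is nonsingular, the condition can be met for every $p$ by decreasing one constant. For small $p$, the resulting rate has order $\eta$, and this order is optimal.

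## 1 INTRODUCTION

Natural policy gradient (NPG) rescales the policy gradient by a curvature matrix, which is expensive to send to a server. FedNPG-ED, proposed by Anonymous (2026), hereafter *the source*, sends only $q$ eigenpairs and a scalar $p$.

For a single agent, the method takes a step of size $\eta/p$ in each discarded direction. In a retained direction with eigenvalue $\lambda_b$, the step is only $\eta/\lambda_b$. The source's analysis credits every direction with the larger step. We correct this and give a much shorter argument.

### 1.1 Related Work

**Policy optimisation for LQR:** The cost-difference identity and gradient dominance bound in Lemma 2 are due to Fazel et al. (2018), as is the idea of measuring the progress of NPG through the matrix $E$ in that lemma. Yang et al. (2019) treat the average cost. Bu et al. (2019) and Fujinami et al. (2026) derive such bounds from Lyapunov equations, as we do. Song & Iannelli (2025) analyse NPG with estimated, uncompressed covariances.

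**Descent with inexact gradients:** Linear convergence under gradient dominance goes back to Polyak (1963); see Polyak et al. (2022) for additive errors. The closest argument to ours is Theorem 4.1 of Cui et al. (2025), which combines Young's inequality with a first-exit argument for unpreconditioned descent. We use the same scheme in the metric of the compressed matrix, choosing the square so that the source's residual appears exactly.

**Spectral compression:** The approximation comes from Erdogdu & Montanari (2015) and Dal Fabbro et al. (2024). The least-squares analysis in the latter already shows that a very small scalar slows convergence. Our counterexample carries that mechanism over to LQR. We know of no other proof or correction of the source's theorem.

### 1.2 Our Contributions

1. We prove the source's inequality under one extra condition, whose constant is sharp for worst-case gradient errors (Theorem 1, Section 5.2). The proof needs no auxiliary iterations, no bound on the compression error and no perturbation theory for inverses.
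2. We show that the condition cannot be dropped (Proposition 1).
3. We give valid constants for every $p$ and $q$ (Corollary 1).

**Scope and limitations.** We keep the source's homogeneous dynamics and exact critic, and use none of its lemmas. The deterministic argument is self-contained. The probability bound uses the matrix Bernstein inequality.

## 2 PROBLEM STATEMENT

### 2.1 Background

We write $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The system is

$$x_{t+1}=Ax_t+Bu_t+w_t\in\mathbb R^n,\qquad u_t=-Kx_t+\sigma_t\in\mathbb R^m,$$

with independent noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $\sigma_t\sim\mathcal N(0,\Sigma_\sigma)$, where $\Sigma_\sigma\succ0$. The stage cost is $x^\top Qx+u^\top Ru$ with $Q,R\succ0$.

Put $A_K=A-BK$ and $W=\Sigma_w+B\Sigma_\sigma B^\top$. Let $\mathcal K$ be the open set of gains for which $A_K$ is Schur stable. On $\mathcal K$, the stationary covariance and the average cost satisfy

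$$\Sigma_K=W+A_K\Sigma_KA_K^\top,\qquad J(K)=\operatorname{tr}\big[(Q+K^\top RK)\Sigma_K\big]+\operatorname{tr}(R\Sigma_\sigma).\tag{1}$$

The first equation is a nonsingular linear system for $\Sigma_K$, so both quantities are smooth on $\mathcal K$. Let $K_*\in\mathcal K$ be an optimal gain, and set

$$\Delta(K)=J(K)-J(K_*),\qquad \mathcal K_\ell=\{K\in\mathcal K:\Delta(K)\le\ell\},\qquad \rho=\lambda_{\min}(R).$$

### 2.2 Federated Setup

Fix one round, with current gain $K$ and gradient $G=\nabla J(K)$. Agent $i$ has $\tau_i$ samples and weight $\omega_i=\tau_i/T$, where $T=\sum_i\tau_i$.

Let $\mathsf Q_K$ be the action-value function and $\psi=-\Sigma_\sigma^{-1}\sigma x^\top$ the score. The server's gradient estimate $\widehat G$ is the mean of $\mathsf Q_K(x,u)\psi$ over all $T$ samples.

Each agent also forms a curvature matrix $C_i$. The source's algorithm uses the empirical Fisher matrix, whereas its proof uses the empirical state covariance. We cover both versions. In the covariance version, an $n\times n$ matrix acts on gains by right multiplication. We denote the operator $X\mapsto X\Sigma_K$ by $\mathsf S$.

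## 3 FEDNPG-ED AND ITS CLAIMED GUARANTEE

**Update:** Let $(\lambda_b^{(i)},v_b^{(i)})$ be the eigenpairs of $C_i$ in decreasing order. The server computes

$$\mathcal F=pI+\sum_i\omega_i\sum_{b\le q}\big(\lambda_b^{(i)}-p\big)_+\,v_b^{(i)}v_b^{(i)\top},\qquad K_+=K-\eta\,\mathcal F^{-1}\widehat G.\tag{2}$$

The source takes square roots of $\lambda_b^{(i)}-p$, so the positive part changes nothing where its method is defined. Note that $\mathcal F\succeq pI$.

**Claimed guarantee:** Given $\mu,\varepsilon>0$ and a smoothness constant $L$, define

$$s=\frac\eta p,\qquad f(s)=s-\frac L2s^2,\qquad c=\frac{4\mu^2\rho}{\|\Sigma_{K_*}\|},\qquad \beta=cf(s),\qquad r=\min\{m,n\}.$$

The source writes $r=\operatorname{rank}\widehat G$; Appendix A.5 reconciles the two. Its step-size condition is

$$0<s<\min\{1/L,\,1/c\},\tag{3}$$

which gives $s/2<f(s)<s$ and $0<\beta<1$.

The source assumes stabilisability, detectability, a stabilising $K_0$, and a bounded initial state with $\mathbb E[x_0x_0^\top]\succeq\mu_\xi I$. Taking $\mu=\mu_\xi$, it claims for every $p>0$ that

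$$\Delta(K_+)\le(1-\beta)\Delta(K)+rf(s)\varepsilon^2\tag{4}$$

whenever $\|\widehat G-G\|\le\varepsilon$, and hence with probability at least $1-\delta_g$, where

$$\delta_g=(n+m)\exp\left(-\frac{T\varepsilon^2/2}{\sigma_Q^2+Q_{\max}\varepsilon/3}\right).\tag{5}$$

The constants $\sigma_Q^2$ and $Q_{\max}$ are defined below.

## 4 THEORETICAL RESULTS

The following assumptions spell out the source's conventions.

**Assumption 4.1 (Smoothness constant).** *For some level $\ell\ge r\varepsilon^2/c$, we have $\Delta(K)<\ell$ and $\|\nabla^2J\|\le L$ on $\mathcal K_\ell$.*

The source uses $\ell=\Delta(K_0)+r\varepsilon^2/c$. With this choice, $\Delta(K)<\ell$ holds initially, and Theorem 1 preserves it.

**Assumption 4.2 (Sampling).** *Given the past, the centred samples $X=\mathsf Q_K\psi-G$ are i.i.d. with mean zero. They satisfy $\|X\|\le Q_{\max}$ and $\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}\le\sigma_Q^2$.*

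**Theorem 1 (Corrected linear convergence).** *Let Assumption 4.1 and (3) hold. Suppose that $\|\widehat G-G\|\le\varepsilon$ and*

$$\mu^2\mathcal F\preceq\theta\,p\,\mathsf S^2,\qquad\text{where }\ \theta=\frac{3-Ls}{4-2Ls}\in\big(\tfrac34,1\big).\tag{6}$$

*Then $K_+$ is stabilising, $\Delta(K_+)<\ell$, and (4) holds. Under Assumption 4.2, the event $\|\widehat G-G\|\le\varepsilon$ has probability at least $1-\delta_g$.*

*Proof.* See Appendix A.3. ∎

With $\mu=\mu_\xi$, this is the source's theorem with (6) added. Some addition is unavoidable.

**Proposition 1 (Failure of the original claim).** *There is a system satisfying the hypotheses of the source's theorem, with $\mu_\xi=1$ and $\Sigma_K\succeq I$ on $\mathcal K$, that has the following property. Take $\mu=1$ and $q=1$. Fix any $0<p\le1/30$, any $0<\varepsilon\le1$ and any step size satisfying (3). Then (4) fails in the first round with exact data. With sampled data, the probability that (4) holds tends to zero as all $\tau_i\to\infty$.*

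*Proof.* See Section 5.1. ∎

**Remark 1 (The error in the source).** Its display (105) replaces the smallest eigenvalue of $\mathcal F^{-1}$ by $1/p$, which bounds that eigenvalue from above rather than below. In addition, its (101) drops a cross term, and its (103) puts the sampled gradient into Taylor's formula.

**Corollary 1 (Valid constants for every $p$ and $q$).** *Let $\Sigma_K\succeq\lambda I$ with $\lambda>0$. Condition (6) holds in either of these cases:*

*(a) $\ \max\{p,\max_i\|C_i\|\}\le\Lambda$ and $\mu^2\le\dfrac{3p\lambda^2}{4\Lambda}$;*

*(b) $\ \sum_i\omega_iC_i\preceq\kappa\mathsf S$ and $\mu^2\le\dfrac{3p\lambda^2}{4(p+\kappa\lambda)}$.*

*Under (3), the largest $\mu$ allowed in (b) gives*

$$\beta>\frac{3\rho\lambda^2}{2(p+\kappa\lambda)\|\Sigma_{K_*}\|}\,\eta.\tag{7}$$

*Proof.* See Appendix A.4. ∎

The source's proof uses the covariance version, a state bound $\|x_t\|\le c_x$, and a positive lower bound on $\Sigma_K$. In that setting, (a) applies with the nonrandom value $\Lambda=\max\{p,c_x^2\}$. Its theorem then holds, with probability $1-\delta_g$, once $\mu_\xi$ is decreased to satisfy (a).

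**Remark 2 (Effect of $p$ and $q$).** Suppose every $C_i$ equals $\Sigma_K$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For $1\le q<n$ and $p\le\lambda_q$, condition (6) reads

$$\mu^2\le\theta\min\{p\lambda_q,\ \lambda_n^2\}.$$

Thus $\mu^2=\frac34\lambda_n^2$ is allowed whenever $p\ge\lambda_n^2/\lambda_q$. This includes the choices $p\in[\lambda_n,\lambda_{q+1}]$ used in the source's experiments. For these choices and exact curvature, the claimed rate loses at most a factor $3/4$.

**Remark 3 (Unbounded samples).** Bounded states and samples are idealisations under Gaussian noise. Read literally, $Q_{\max}=\infty$ and (5) says nothing. Proposition 1 refutes the claim for every finite value of $Q_{\max}$, since then $\delta_g\to0$.

Our result does not depend on these idealisations. For independent stationary samples and $\Sigma_K\succ0$, the covariance version satisfies

$$\mathbb E\|\widehat G-G\|_F^2\le\frac{r\sigma_Q^2}{T},\qquad \mathbb E\Big\|\Sigma_K^{-1/2}\Big(\sum_i\omega_iC_i\Big)\Sigma_K^{-1/2}-I\Big\|_F^2=\frac{n(n+1)}T.$$

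By Markov's inequality, Theorem 1 and case (b) with $\kappa=2$ give (4) with failure probability at most $(r\sigma_Q^2/\varepsilon^2+n^2+n)/T$.

**Stability over many rounds:** Take $\ell=\Delta(K_0)+r\varepsilon^2/c$, and keep $\mu,\varepsilon,s$ fixed subject to (3). As long as (6) and the gradient error bound hold, induction shows that every iterate is stabilising and

$$\Delta(K_k)\le(1-\beta)^k\Delta(K_0)+r\varepsilon^2/c.$$

## 5 EXAMPLES

### 5.1 A Two-State System: Proof of Proposition 1

Take $n=2$, $m=1$ and

$$A=0,\qquad B=(1,0)^\top,\qquad Q=\Sigma_w=I,\qquad R=\Sigma_\sigma=1.$$

Let $x_0$ be uniform on $\{\pm1\}^2$, so that $\mu_\xi=1$. The system is stabilisable and detectable because $A=0$. A gain $K=(k_1,k_2)$ is stabilising exactly when $|k_1|<1$, and (1) gives

$$\Sigma_K=\operatorname{diag}\Big(\frac{2+k_2^2}{1-k_1^2},\,1\Big),\qquad J(K)=\frac{4+2k_2^2}{1-k_1^2}.$$

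The exact Fisher matrix also equals $\Sigma_K$, so the example covers both versions of the method. We have $K_*=0$ and $c=2$. Reading $\|\Sigma_{K_*}\|$ as a Frobenius norm would give $c=4/\sqrt5$, so we use only $c\ge7/4$.

**What is claimed.** Start from $K=(1/2,0)$, where $\Delta(K)=4/3$. Since $r=1$, $\varepsilon\le1$ and $f(s)>s/2$, inequality (4) requires

$$\Delta(K)-\Delta(K_+)\ge f(s)\Big(\frac74\cdot\frac43-1\Big)>\frac{20}{30}\,s.$$

**What happens.** With exact data, $G=(64/9,0)$ and $\mathcal F=\operatorname{diag}(8/3,p)$. Hence $K_+=(1/2-8\eta/3,\,0)$, which is stabilising because $\eta=ps<1/30$. By convexity of $k\mapsto4/(1-k^2)$,

$$\Delta(K)-\Delta(K_+)\le\frac{64}{9}\cdot\frac{8\eta}{3}<19\eta\le\frac{19}{30}\,s.\tag{8}$$

So (4) fails strictly.

**Sampled data.** By the law of large numbers, $\widehat G\to G$ and $C_i\to\Sigma_K$ in probability. The top eigenvalue of $\Sigma_K$ is simple, so (2) is continuous in the data at this limit. The strict violation therefore persists with probability tending to one. Only consistency of the estimates was used, so the argument also covers bounded sampling models. ∎

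The bound $19\eta$ in (8) shows that the true relative decrease here is less than $15\eta$. With $\kappa=\lambda=1$ and $p\le1$, (7) guarantees more than $3\eta/8$. The order $\eta$ is therefore optimal as $p\to0$.

### 5.2 A Scalar System: Sharpness of $\theta$

Let $A=B=0$, $Q=R=\Sigma_w=\Sigma_\sigma=1$, $q=0$, $p=1$ and $s<1/4$. Then $\Delta(K)=K^2$, $L=2$, $c=4\mu^2$ and $\mathcal F=\mathsf S=1$.

Take $K=\widehat G=\varepsilon$, so that $|\widehat G-G|=\varepsilon$. Inequality (4) becomes

$$(1-s)^2\le1-(4\mu^2-1)s(1-s).$$

This is equivalent to $\mu^2\le(3-2s)/(4-4s)=\theta$, which is exactly (6). Hence $\theta$ cannot be increased in the deterministic part of Theorem 1.

## 6 CONCLUSIONS AND FUTURE WORK

FedNPG-ED converges linearly to a neighbourhood of the optimum, but its rate is not a function of $\eta/p$ alone. The source's inequality holds under (6) and can fail without it.

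**Limitations.** For small $p$, Corollary 1 decreases $c$, which raises the certified error floor $r\varepsilon^2/c$ and the level $\ell$. We neither prove nor refute the source's further claim that the limiting accuracy is independent of $p$.

## A THEORETICAL PROOFS

### A.1 Technical Lemma

**Lemma 1.** *The set $\mathcal K_\ell$ is closed in $\mathbb R^{m\times n}$.*

*Proof.* We use the classical eigenvector argument for Lyapunov equations. Let $K_j\in\mathcal K_\ell$ converge to $K$. Since $J(K_j)\ge\lambda_{\min}(Q)\operatorname{tr}\Sigma_{K_j}$, a subsequence of $\Sigma_{K_j}$ converges to some $Y\succeq0$, and $Y=W+A_KYA_K^\top$.

Suppose $v^*A_K=zv^*$ with $v\ne0$ and $|z|\ge1$. Then

$$0\le v^*Wv=(1-|z|^2)\,v^*Yv\le0.$$

As $\Sigma_\sigma\succ0$, this forces $v^*B=0$. But then $v^*A_{K_j}=zv^*$, contradicting stability of $A_{K_j}$. So $K\in\mathcal K$, and $\Delta(K)\le\ell$ by continuity. ∎

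If $\Sigma_K\succeq\lambda I\succ0$ on $\mathcal K_\ell$, then $J(K)\ge\rho\lambda\|K\|_F^2$ there. The set is then compact, so a finite $L$ exists.

### A.2 Key Lemma

**Lemma 2 (after Fazel et al., 2018).** *For each $K\in\mathcal K$ there is a matrix $E$ such that*

$$\nabla J(K)=2E\Sigma_K,\qquad \rho\,\Delta(K)\le\|\Sigma_{K_*}\|\,\|E\|_F^2.$$

*Proof.* Let $P\succeq0$ solve $P=Q+K^\top RK+A_K^\top PA_K$. Put $E=RK-B^\top PA_K$ and $H=R+B^\top PB\succeq\rho I$. For $K'=K+D\in\mathcal K$, expansion gives

$$Q+K'^\top RK'+A_{K'}^\top PA_{K'}-P=D^\top E+E^\top D+D^\top HD.$$

Multiply by $\Sigma_{K'}$ and take traces. By (1), the left side becomes $J(K')-\operatorname{tr}(R\Sigma_\sigma)-\operatorname{tr}(PW)$. It vanishes at $D=0$, so

$$J(K')-J(K)=\operatorname{tr}\big[(D^\top E+E^\top D+D^\top HD)\,\Sigma_{K'}\big].$$

Letting $D\to0$ gives the gradient formula. Since $(\rho D+E)^\top(\rho D+E)\succeq0$, the matrix in parentheses is at least $-E^\top E/\rho$. Taking $K'=K_*$ gives the inequality. ∎

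### A.3 Proof of Theorem 1

Put $M=p\mathcal F^{-1}$, so that $0\prec M\preceq I$. Write $\langle X,Y\rangle_M=\langle X,MY\rangle$, with norm $\|\cdot\|_M$. Set

$$Z=\widehat G-G,\qquad a=Ls<1,\qquad D=K_+-K=-sM(G+Z),$$

and define the convex quadratic

$$\varphi(t)=\Delta(K)+t\langle G,D\rangle+\tfrac L2t^2\|D\|_F^2.$$

**Step 1: Complete the square.** Since $M^2\preceq M$,

$$\begin{aligned}
\frac{\varphi(1)-\Delta(K)}{s}&\le-\langle G,G+Z\rangle_M+\frac a2\|G+Z\|_M^2\\
&=\Big(1-\frac a2\Big)\|Z\|_M^2-\frac{3-a}{4}\|G\|_M^2-(1-a)\big\|Z+\tfrac12G\big\|_M^2.
\end{aligned}$$

Dropping the last term gives

$$\varphi(1)\le\Delta(K)+f(s)\big(\|Z\|_M^2-\theta\|G\|_M^2\big).$$

**Step 2: Bound the two norms.** First, $\|Z\|_M^2\le\|Z\|_F^2\le r\varepsilon^2$. Second, (6) makes $\mathsf S$ invertible, and inverting both sides of (6) gives $\theta\,\mathsf SM\mathsf S\succeq\mu^2I$. By Lemma 2, $G=2\mathsf SE$ and

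$$\theta\|G\|_M^2\ge4\mu^2\|E\|_F^2\ge c\,\Delta(K).$$

Therefore

$$\varphi(1)\le(1-\beta)\Delta(K)+\beta\,\frac{r\varepsilon^2}{c}<\ell.\tag{9}$$

**Step 3: Stay in the sublevel set.** Both $\varphi(0)$ and $\varphi(1)$ are below $\ell$, so $\varphi<\ell$ on $[0,1]$. By Lemma 1, there is a largest $t\in[0,1]$ for which the segment from $K$ to $K+tD$ lies in $\mathcal K_\ell$. Taylor's theorem on that segment gives

$$\Delta(K+tD)\le\varphi(t)<\ell.$$

The set $\{K'\in\mathcal K:\Delta(K')<\ell\}$ is open, so maximality forces $t=1$. Thus $K_+\in\mathcal K$ and $\Delta(K_+)\le\varphi(1)$. Together with (9), this proves (4) and $\Delta(K_+)<\ell$.

**Probability.** The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) concerns a sum $Y$ of independent centred $m\times n$ matrices, each of norm at most $b$. If $\|\mathbb EYY^\top\|\le v$ and $\|\mathbb EY^\top Y\|\le v$, it states that, for $y>0$,

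$$\mathbb P(\|Y\|\ge y)\le(m+n)\exp\Big(-\frac{y^2/2}{v+by/3}\Big).$$

Taking $Y=TZ$, $b=Q_{\max}$, $v=T\sigma_Q^2$ and $y=T\varepsilon$ gives (5). ∎

### A.4 Proof of Corollary 1

We have $I\preceq\mathsf S^2/\lambda^2$ and $\mathsf S\preceq\mathsf S^2/\lambda$. In case (a), (2) gives $\mathcal F\preceq\Lambda I\preceq\Lambda\mathsf S^2/\lambda^2$. In case (b), it gives

$$\mathcal F\preceq pI+\sum_i\omega_iC_i\preceq\frac{p+\kappa\lambda}{\lambda^2}\,\mathsf S^2.$$

Either bound implies (6), because $\theta>3/4$. Finally, (7) follows from $\beta>cs/2$. ∎

### A.5 Agreement with the Source's Conventions

**Centring.** With $P$ as in Lemma 2, $\mathsf Q_K(x,u)$ equals $x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)$ up to a constant. At $u=-Kx+\sigma$, its part that is odd in $\sigma$ is $-2\sigma^\top Ex$. Hence $\mathbb E[\mathsf Q_K\psi]=2E\Sigma_K=G$ for stationary samples.

**Rank.** Suppose $\Sigma_K\succ0$, $T\ge r=\min\{m,n\}$, and the samples are independent and stationary. The leading $r\times r$ minor of $\widehat G$ is a polynomial in the variables $(x_t,\sigma_t)$, which have a joint density. Setting $x_t=0$ for $t>r$ factors this minor into a nonzero constant, two determinants and $\prod_{t\le r}\mathsf Q_K(x_t,u_t)$. None of these is the zero polynomial, so $\operatorname{rank}\widehat G=r$ almost surely.
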